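# Approximating Discounted MDPs by Order-Preserving Programs: A Tight Quasi-Polynomial Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Backward induction applies only order-preserving operations to rewards, which is why it extends to algebraic Markov Decision Processes (MDPs). We determine the cost of this restriction at an infinite horizon. Consider a discounted MDP with $N$ transitions, effective horizon $H=1/(1-\gamma)$ and rewards in $[-1,1]$. We construct a straight-line program of length $(N\log(H/\varepsilon))^{O(\log N)}$ that computes the optimal value within $\varepsilon$, using only maxima, sums and multiplications by nonnegative constants. Conversely, we exhibit MDPs with $H=2^{O(\log^3N)}$ for which additive error 1 requires length $N^{\Omega(\log N)}$. This holds even if the rewards are 0 or 1 and every nondecreasing binary operation on totally ordered scales is allowed. For error 1 and $2^{\log^3N}\le H\le 2^N$, the worst-case cost of order-preserving dynamic programming is therefore $N^{\Theta(\log N)}$.

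## 1 Introduction

Dynamic programming is widely used in planning under uncertainty because it asks little of rewards: they are accumulated, averaged and maximized. [Perny *et al.*, 2005] made this precise by introducing algebraic MDPs (AMDPs), in which these operations are replaced by abstract order-preserving ones. They proved that the Jacobi algorithm solves AMDPs at a finite horizon, efficiently so when the reward scale is totally ordered, and they expected their approach to extend to the infinite horizon.

We study the cost of such an extension. With discount factor $\gamma$, the Jacobi algorithm needs about $H=1/(1-\gamma)$ iterations, which can be exponential in the input length. Three facts suggest that a better algebraic algorithm should exist:

- *Without choice, the horizon costs nothing.* The value of a Markov chain is a nonnegative linear form in the rewards.
- *Without chance, the horizon costs nothing.* A deterministic MDP is solved by optimizing over short paths and cycles. More generally, path algebras have elimination methods besides iterative ones [Carré, 1971].
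- *With unrestricted operations, the problem is easy.* Linear programming solves MDPs in polynomial time [Littman *et al.*, 1995], and a recent preprint announces a strongly polynomial algorithm for linear programming [arXiv:2612.15390].

We show that when choice and chance are combined, the horizon can still be removed algebraically at a quasi-polynomial price, and that this price is necessary. The lower bound allows arbitrary order-preserving operations and unlimited preprocessing of the transition probabilities. No choice of a totally ordered algebraic structure escapes it.

Most lower bounds for MDPs concern a particular method, such as value iteration [Littman *et al.*, 1995], policy iteration [Fearnley, 2010] or interior point methods [arXiv:2612.34243]. Bounds against all "pure" dynamic programs are known for combinatorial problems, both exact [Jerrum and Snir, 1982] and approximate [Jukna and Seiwert, 2020]. Our strongest model is the monotone real circuit of [Pudlák, 1997; Haken and Cook, 1999]. Hard polynomial-time functions for monotone circuits go back to [Razborov, 1985; Tardos, 1988]. We know of no earlier superpolynomial bound in this model for approximating the value of an MDP. Nor do we know an earlier algebraic program of subexponential length whose dependence on $H$ is polylogarithmic. The quasi-polynomial algorithm announced for stochastic games in [OpenAI, 2026] is stated in the unrestricted bit model.

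Several tools are borrowed. The upper bound uses the cycle-detecting stack of [Nivasch, 2004]. The lower bound combines potential-based rewards [Ng *et al.*, 1999] with the lifting method of [Garg *et al.*, 2018; Lovett *et al.*, 2022], applied to a trade-off between width and depth as in [de Rezende *et al.*, 2025]. Our variables have more values than the lower bound we seek, so the usual index gadget is too large. We add a random shift to it and prove the required lifting argument in full.

Section 2 defines the model and states the results. Sections 3 and 4 prove the upper and lower bounds. Section 5 gives some consequences.

## 2 Programs for MDPs

An MDP is described by:

- a finite set $S$ of states, with an initial state $s_0$;
- a finite set $A$ of actions, each attached to a state $s(a)$, with at least one action per state;
- a probability distribution $T(a,\cdot)$ on $S$ for each action $a$.

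Its *size* $N$ is the number of pairs $(a,s')$ with $T(a,s')>0$. We assume $N\ge2$ and write $\gamma=1-1/H$ with $H\ge2$. Logarithms are in base 2. For rewards $r\in\mathbb R^A$, the optimal value $V$ is the solution of

$$V(s)=\max_{a:\,s(a)=s}\Big(r_a+\gamma\sum_{s'}T(a,s')V(s')\Big).\tag{1}$$

**Definition 1** *A* program *is a sequence of instructions, each of which is an input $r_a$, a constant, or an operation on at most two earlier results. The last result is the output, a real number. The program is* algebraic *if its operations are $\max$, $+$ and multiplications by nonnegative constants. It is* monotone *if each result lies in a totally ordered set and each operation is nondecreasing in its arguments.*

A program may depend in any way on $T$, $H$ and the required accuracy. Its sequence of instructions does not depend on the rewards. The Jacobi algorithm is an algebraic program of length $O(NH\log(H/\varepsilon))$.

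**Example 1** *Suppose that action $a$ stays in $s$ with probability $p$ and otherwise moves to $t$. Then $V(s)\ge(r_a+\gamma(1-p)V(t))/(1-\gamma p)$, so a few instructions replace all iterations of this loop. If a loop passes through states where choices are made, its return probability depends on the policy. The program cannot afford one coefficient per policy.*

**Theorem 1** *For every MDP and every $\varepsilon\in(0,1]$, some algebraic program of length $(N\log(H/\varepsilon))^{O(\log N)}$ computes $V(s_0)$ within $\varepsilon$ for all $r\in[-1,1]^A$.*

**Theorem 2** *Let $d\ge72$ be a multiple of 36, let $\rho\ge2^d$ be a power of two, and put $H_0=\rho^{d^2+1}$. There is an MDP of size at most $\rho^{30}$ with the following property. For every $H\ge H_0$, every monotone program that computes $V(s_0)$ within $H/H_0$ for all $r\in\{0,1\}^A$ has length greater than $\rho^{d/36}/2$.*

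Both constructions are explicit. The constants have not been optimized.

## 3 Removing the Horizon

The program will estimate differences of values by eliminating nested loops. The main point is that $O(\log N)$ open loops suffice, and that their coefficients are needed only to polynomial relative precision.

### A recurrent form of the MDP

Add a state $o$ with $V(o)=0$. Let each action lead to $o$ with probability $1/H$ and otherwise follow $T$. Replace each action having more than two successors by a sequence of binary draws. Each new state has a single action, of reward 0, and its value is the mean value of its successors.

Put $\xi=\varepsilon/(4H)$. Let $\nu$ choose $s_0$ with probability $1-\xi$, and otherwise a uniform state, other than $o$, among those built so far. Give $o$ one action, with reward $y$ and successor distribution $\nu$, again split into binary draws. There are now $n=O(N)$ states, $|V|\le H$, and

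$$B:=\sum_s\nu(s)V(s)\quad\text{satisfies}\quad|B-V(s_0)|\le\varepsilon/2.$$

We treat $y$ as an additional input and analyze the program at $y=-B$. Proposition 4 will remove this input.

Each action $a$ now has two successors $s_1,s_2$, possibly equal, with probabilities $p_1,p_2$. Let $e_s$ be the unit vector of state $s$, and put $b_a=e_{s(a)}-p_1e_{s_1}-p_2e_{s_2}$. By (1),

$$r_a\le b_a\cdot V\quad\text{for all }a,\text{ with equality on an optimal policy.}\tag{2}$$

Fix such a policy for the analysis. Its chain reaches $o$ from any state in at most $n(H+1)$ expected steps, and an excursion from $o$ visits any given state with probability at least $\xi/n$. The chain is thus irreducible. Let $\kappa(u,v)$ be its commute time, the expected time to go from $u$ to $v$ and back. This is a metric, and

$$2\le\kappa(u,v)\le M:=4n^2(H+1)/\xi\qquad(u\ne v).$$

We use two standard facts, valid for every irreducible chain with stationary law $\pi$ [Aldous and Fill, 2002, Section 2.2]. A commute between $u$ and $v$ visits $x$ on average $\pi(x)\kappa(u,v)$ times. An excursion from $x$ visits $x'\neq x$ with probability $1/(\pi(x)\kappa(x,x'))$. By the Markov property, they imply:

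$(*)$ On the way from $u$ to $v$, the expected number of visits to $x$ that start an excursion visiting $x'$ is at most $\kappa(u,v)/\kappa(x,x')$.

### Erasing loops with a stack

Take a word over a totally ordered alphabet. *Select* the first occurrence of its least letter, at depth 1. Then recurse, one level deeper, on the part before that occurrence and on the part after the last occurrence of the same letter.

**Proposition 1** *For a word with $k$ distinct letters and a uniformly random order, the expected sum of $2^{\mathrm{depth}}$ over the selected positions is at most $2k^3$.*

**Proof.** The number of distinct letters before the first occurrence of the least letter is uniform on $\{0,\dots,k-1\}$. So is the number after its last occurrence. Given the least letter, the others remain uniformly ordered. By induction, the expectation is at most $2+\frac4k\sum_{j<k}2j^3=2+2k(k-1)^2\le2k^3$. ■

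Fix states $u\ne v$ and an order on the states in which $v$ is least. Run the chain from $u$ until it reaches $v$, maintaining an increasing stack that starts as $(v,u)$. When the chain visits $x$, first remove all entries larger than $x$. If the top is now $x$, call the step a *return* to that entry. Otherwise *push* $x$. The initial placement of $u$ also counts as a push.

The *height* of a stack is its number of entries above $v$. A push strictly decreases the stack in the lexicographic order, with stacks padded by $+\infty$.

Start from a stack $c$ with top $s\ne v$. Let $\tau$ be the time of the first return to an entry of $c$ below the top, that entry not having been removed in between. Let $\mu_c$ be the law of the state at time $\tau$, and put

$$\ell_c=e_s-\mu_c,\qquad m_c=\sum_x\mu_c(x)\kappa(s,x)\ge2.$$

Let $L=\lceil\log(22n^5)\rceil$ and $\delta=2^{-L}$. Writing $[\cdot]$ for an indicator, give each stack the weight

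$$\omega(c)=m_c\big(5\delta+2\,[\mathrm{height}(c)\ge3L]\big).$$

Let $\Omega(c)$ be $\omega(c)$ plus the expected total weight of the stacks created by pushes before $\tau$.

Let $a$ be the action of the policy at $s$, and let $c^i$ be the stack after a move to $s_i$. If this move is a return, read $\ell_{c^i}$, $m_{c^i}$ and $\Omega(c^i)$ as zero. If it is a push, the surviving entries of $c$ are exactly those below the top of $c^i$. So the first return to an entry of $c$ occurs at the time $\tau$ of $c^i$.

Let $\theta$ be the probability that the first return to an entry of $c$ is to its top, in which case the process starts afresh from $c$. With $\lambda_c=1/(1-\theta)$, we obtain

$$\ell_c=\lambda_c\Big(b_a+\sum_ip_i\ell_{c^i}\Big),\qquad\Omega(c)=\omega(c)+\lambda_c\sum_ip_i\Omega(c^i).\tag{3}$$

Here $1\le\lambda_c\le M$, because $\lambda_c$ is an expected number of visits to $s$ made before reaching $v$.

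**Proposition 2** *Some order with least element $v$ satisfies $\Omega((v,u))\le\kappa(u,v)/2$.*

**Proof.** Order the other states uniformly at random, independently of the trajectory $X_0=u,X_1,\dots$. Put $X_{-1}=v$. For a push at time $t$, let $Y_t$ be the state at the corresponding time $\tau$. By the Markov property, we may replace $m_c$ by $\kappa(X_t,Y_t)$ in the weight of this push.

Time $t$ lies between two consecutive visits to $Y_t$. Let $W$ be the word of states strictly between these visits. All its letters exceed $Y_t$.

There are no positions $i<t\le j$ in $W$ such that $X_i=X_j$ is the least letter between them. Otherwise, either step $t$ would be a return, or there would be a return to an entry below $X_t$ before time $\tau$. At every level of the recursion defining selected positions, $t$ therefore avoids the discarded middle part. Hence $t$ is selected in $W$.

By induction on the same recursion, the number of stack entries coming from $W$ at time $t$ is at most the depth of $t$. So the height at time $t$ is at most $h^-+\mathrm{depth}(t)$, where $h^-$ is the height just before $W$ begins.

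Now fix the trajectory and any excursion in it, from a state $x$ and with inner word $W$. We average over the order.

- By Proposition 1, there are at most $n^3$ selected positions on average, and at most $2n^3\delta$ of them have depth greater than $L$.
- Fewer than $2^L$ selected positions have depth at most $L$. They can reach height $3L$ only if $h^-\ge2L$.
- The number $h^-$ counts the records in a random permutation of fewer than $n$ letters. Thus $\mathbb E\,2^{h^-}\le\prod_{i<n}(1+1/i)=n$, and $\Pr(h^-\ge2L)\le n\delta^2$.

The pushes assigned to this excursion therefore have expected total weight at most

$$11\delta n^3\sum_{x'\text{ occurring in }W}\kappa(x,x').$$

Finally, average over the trajectory. By $(*)$, each pair $(x,x')$ with $x\ne v$ contributes at most $\kappa(u,v)$ to the total of these sums. For $x=v$ there is a single excursion. If it contains $x'$, the last visit to $x'$ starts an excursion from $x'$ that visits $v$, so $(*)$ gives the same bound. The mean of $\Omega((v,u))$ is thus at most $11\delta n^5\kappa(u,v)\le\kappa(u,v)/2$. ■

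### The program

Say that a number *underestimates* a vector $\ell$ with error $e\ge0$ if it equals $\ell\cdot V-e$. A table $D(u,v)$ has *accuracy* $\eta$ if, for all $u\ne v$, the entry $D(u,v)$ underestimates $e_u-e_v$ with error at most $\eta\kappa(u,v)$.

**Proposition 3** *There is an algebraic program of length $(n\log M)^{O(\log n)}$, with multipliers bounded by $M^{O(1)}$, that takes the rewards and a table of accuracy $\eta$ and returns a table of accuracy $\eta/2$. It does not depend on the optimal policy or on $\eta$.*

**Proof.** Let $\ell$ be a vector with sum zero. Each spanning tree on its support gives a unique expression $\ell=\sum f_{xx'}(e_x-e_{x'})$ over the edges, oriented so that $f\ge0$. Let $J(\ell)$ be the maximum of $\sum f_{xx'}D(x,x')$ over these trees, with $J(0)=0$.

Let $\|\ell\|$ be the transportation norm for the metric $\kappa$. Some optimal transport plan is supported on a forest within the support of $\ell$. Hence $J(\ell)$ underestimates $\ell$ with error at most $\eta\|\ell\|$. For a support of size $O(L)$, computing $J(\ell)$ takes $L^{O(L)}$ instructions.

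Let $\Theta$ consist of 0 and the integer powers of $1+\delta$ in $[\delta/(nM),M]$. Let $\mathcal L$ consist of all vectors

$$\sum_{j=1}^{3L}\theta_j(e_s-e_{x_j}),\qquad\theta_j\in\Theta,$$

where $s,x_1,\dots,x_{3L}$ are arbitrary states. Then $|\mathcal L|=(n\log M)^{O(\log n)}$.

The program initializes $E(\ell)=J(\ell)$ for $\ell\in\mathcal L$ and performs $n^{3L}$ sweeps. In each sweep, for all $a$, all $\lambda\in\Theta$ and all $\ell,\ell_1,\ell_2\in\mathcal L$, it replaces $E(\ell)$ by the maximum of $E(\ell)$ and

$$\lambda\Big(r_a+\sum_ip_iE(\ell_i)\Big)+J\Big(\ell-\lambda\big(b_a+\sum_ip_i\ell_i\big)\Big).\tag{4}$$

It returns the numbers $E(e_u-e_v)$. The length and multipliers are as claimed. By (2), $E(\ell)$ always underestimates $\ell$.

To bound the error, fix $u,v$ and the order of Proposition 2. For a stack $c$ of height at most $3L$, write $\ell_c=\sum_x\mu_c(x)(e_s-e_x)$ and round each coefficient down to $\Theta$. The result $\tilde\ell_c\in\mathcal L$ satisfies

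$$\|\tilde\ell_c\|\le m_c,\qquad\|\tilde\ell_c-\ell_c\|\le\delta m_c+2\delta\le2\delta m_c.$$

Let $f(c)$ be the error of $E(\tilde\ell_c)$ plus $2\delta\eta m_c$. For returns, use $\tilde\ell=0$ and $f=0$. There are at most $n^{3L}$ such stacks. List them in increasing lexicographic order. We claim that the $j$-th one satisfies $f(c)\le\eta\Omega(c)$ after $j$ sweeps.

At height $3L$, the initialization already gives $f(c)\le(1+2\delta)\eta m_c\le\eta\omega(c)$.

At a smaller height, use (4) with the action of the policy, the vectors $\tilde\ell_c,\tilde\ell_{c^1},\tilde\ell_{c^2}$, and $\lambda_c$ rounded down to $\lambda\in\Theta$. By (3), the argument of $J$ is

$$(\tilde\ell_c-\ell_c)+(1-\lambda/\lambda_c)\ell_c+\lambda\sum_ip_i(\ell_{c^i}-\tilde\ell_{c^i}).$$

Its norm is at most $3\delta m_c+2\delta\lambda_c\sum_ip_im_{c^i}$. Since (2) is an equality for this action,

$$f(c)\le5\delta\eta m_c+\lambda_c\sum_ip_if(c^i).$$

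Stacks created by pushes come earlier in the list, so the claim follows from (3).

For $c=(v,u)$ we have $\tilde\ell_c=e_u-e_v$. Proposition 2 bounds its error by $\eta\kappa(u,v)/2$. ■

The last step removes the input $y$. It is an algebraic version of the ratio iteration of [Dinkelbach, 1967].

**Proposition 4** *Let $F(r,y)$ be computed by an algebraic program of length $Z$, with multipliers at most $Q\ge2$, whose last instruction adds $y$ to an earlier result. Suppose that for each $r$ under consideration, a number $B\in[-H,H]$ satisfies $-\varepsilon'\le F(r,-B)\le0$, where $0<\varepsilon'\le1$. Then an algebraic program in $r$ alone, of length polynomial in $Z$, $\log Q$ and $\log(H/\varepsilon')$, computes $B$ within $3\varepsilon'$.*

**Proof.** We show how to improve an estimate $\beta\le B$. Use the geometric grid with first point $\lambda_0=Q^{-Z}/2$ and ratio $1+1/(4Z)$.

For each instruction $g$ and certain grid points $\lambda$, we compute a number $G(g,\lambda)\le g(r,-B)+\lambda B$. First form candidate pairs as follows:

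- for $g=y$, the pair $(1,0)$;
- for another input or a constant, the pair $(0,g)$;
- for $g=\max(g_1,g_2)$, all pairs $(\lambda,G(g_i,\lambda))$;
- for $g=g_1+g_2$, all pairs $(\lambda_1+\lambda_2,\ G(g_1,\lambda_1)+G(g_2,\lambda_2))$;
- for $g=\alpha g_1$, all pairs $(\alpha\lambda,\ \alpha G(g_1,\lambda))$.

For each candidate $(\lambda',x)$, round $\lambda'$ up to a grid point $\lambda$ and replace $x$ by $x+(\lambda-\lambda')\beta$. Let $G(g,\lambda)$ be the maximum of the numbers so obtained. The required inequality is preserved because $\beta\le B$. All grid points used are at most $2Q^Z$, so there are $O(Z^2\log Q)$ of them. The new estimate is $\beta'=\max_\lambda G(F,\lambda)/\lambda$, and $\beta'\le B$.

At each maximum of the original program, fix an argument that is optimal at $(r,-B)$. Each instruction $g$ becomes affine in $y$, with a slope $\lambda_g\ge0$. Following these choices gives a grid point $\tilde\lambda_g\ge\lambda_g$ such that

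$$G(g,\tilde\lambda_g)\ge g(r,-B)+\lambda_gB+(\tilde\lambda_g-\lambda_g)\beta.$$

By induction, the $i$-th instruction has $\tilde\lambda_g\le(1+\frac1{4Z})^i(\lambda_g+Q^i\lambda_0)$. Since $\lambda_F\ge1$, we get $\tilde\lambda_F\le2\lambda_F$. Therefore $B-\beta'\le\varepsilon'+(B-\beta)/2$. Start from $\beta=-H$ and repeat $\lceil\log(2H/\varepsilon')\rceil$ times. ■

**Proof of Theorem 1.** Put $\varepsilon'=\varepsilon/6$. The constant table $-2H$ has accuracy $2H$. After $\lceil\log(2HM/\varepsilon')\rceil$ applications of Proposition 3, every entry has error at most $\varepsilon'$. With $s_1,s_2$ the successors of $o$, put

$$F(r,y)=y+p_1D(s_1,o)+p_2D(s_2,o).$$

Then $-\varepsilon'\le F(r,-B)\le0$. Proposition 4 gives $B$ within $\varepsilon/2$, hence $V(s_0)$ within $\varepsilon$. The total length is $(N\log(H/\varepsilon))^{O(\log N)}$. ■

## 4 A Lower Bound for Monotone Programs

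The hard MDP is a walk on a cube whose coordinates change at very different rates. Each vertex has many copies, and the controller chooses among them. We will show that a short program can keep track of only a few chosen copies at a time, and that a few do not suffice.

Notation in this section is independent of Section 3. Given $d$ and $\rho$ as in Theorem 2, put

$$w=d/36,\quad q=\rho^9,\quad K=\rho^d,\quad g_k=K^{d-k},\quad p_k=K^k\Big/\sum_{j=1}^dK^j\qquad(1\le k\le d).$$

The product $\theta=p_kg_k\le1$ does not depend on $k$.

### A pebble game

An opponent places pebbles on distinct vertices of $\{0,1\}^d$ and removes them. At most $6w=d/6$ pebbles are present at once, and there are at most $K/2$ placements in all. Two vertices *split at* $k$ if $k$ is the first coordinate where they differ.

**Proposition 5** *Each pebble $z$ can be given, when it is placed, an integer $u_z\in[-K^d,0]$ and a vector $c_z\in\{-1,5\}^d$, both fixed until its removal, so that:*

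*(i) $\sum_kc_z(k)\le0$;*

*(ii) $u_z+g_kc_z(k)\ge u_{z'}+1$ whenever two pebbles $z,z'$ split at $k$;*

*(iii) from a position with at most $2w$ pebbles, all pairs $(u,c)$ that can occur within $4w$ further placements lie in a set of size at most $2^{3d}$ determined by that position.*

**Proof.** When $z$ is placed, put $c_z(k)=5$ if some present pebble splits from $z$ at $k$, and $c_z(k)=-1$ otherwise. At most $d/6$ entries equal 5, which gives (i).

On an empty board, put $u_z=0$. Otherwise, let $b$ be the largest coordinate at which a pebble splits from $z$, and let $C$ be the set of pebbles that do so. Choose $z^0\in C$ minimizing $u$, and put $u_z=u_{z^0}-2g_b$. Each placement lowers the least value by at most $2g_1$, so all values lie in $[-K^d,0]$.

We claim that after $t$ placements, pebbles that split at $k$ satisfy

$$|u_z-u_{z'}|\le(3+2t/K)g_k\le4g_k.\tag{5}$$

Members of $C$ split from each other after $b$, so their values differ by at most $4g_b/K\le g_b$. Hence $2g_b\le u_{z'}-u_z\le3g_b$ for $z'\in C$. Any other pebble splits from both $z$ and $z^0$ at the same $k<b$. Its difference with $u_z$ exceeds its difference with $u_{z^0}$ by at most $2g_b\le2g_k/K$. This proves (5).

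Inequality (ii) with the new pebble on the left follows from (5), since $c_z(k)=5$. Now put the new pebble on the right. For $z'\in C$ we have $u_{z'}+g_bc_{z'}(b)\ge u_{z'}-g_b\ge u_z+1$. For any other $z'$, the inequality already holds with $z^0$ on the right, and $u_z<u_{z^0}$.

For (iii), each value $u$ is an old value or 0, minus a sum of at most $4w$ terms $2g_b$. There are at most $(2w+1)\binom{d+4w}{d}2^d\le2^{3d}$ pairs. ■

### The MDP

To obtain rewards in $\{0,1\}$, we write (ii) digit by digit. Put

$$m=\log(K^d)+1,\qquad D=m+d,\qquad h=7d(D+1).$$

A *label* is a vector $\alpha=(\alpha_0,\dots,\alpha_{m-1};c_1(\alpha),\dots,c_d(\alpha))\in\mathbb Z^D$. Define

$$f(\alpha,k)=\sum_{b<m}2^b\alpha_b+g_kc_k(\alpha).$$

For three labels $\alpha,\alpha',\beta$, define a vector $\Lambda_k(\alpha,\alpha',\beta)$ of $m+1$ *digits*, linear in the labels:

$$\text{digit }b:\quad\alpha_b-\alpha'_b+c_k(\alpha)\,[2^b=g_k]+\beta_b-2\beta_{b+1}\qquad(0\le b<m),$$

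$$\text{digit }m:\quad-\sum_jc_j(\alpha').$$

Here $\beta_0$ and $\beta_m$ are read as 0. Give digit $b<m$ the weight $2^b$, and digit $m$ the weight $\theta$. The total weight is $W\le2^m$. The terms in $\beta$ telescope, so the weighted sum of the digits is

$$f(\alpha,k)-\sum_jp_jf(\alpha',j).\tag{6}$$

A *site* is either a vertex $z$ or an arc $(z,k)$, which goes from $z$ to the vertex $z'$ obtained by flipping coordinate $k$. Pebbles determine labels of sites as follows.

A pebbled vertex $z$ has the label $\Delta_z$ made of the binary digits of $u_z$, taken in $\{0,-1\}$, followed by $c_z$.

For an arc $e=(z,k)$ with both ends pebbled, let $y_b$ be digit $b$ of $\Lambda_k(\Delta_z,\Delta_{z'},0)$, minus 1 if $b=0$. Then $|y_b|\le7$ for $b<m$, and $\sum_{b<m}2^by_b\ge0$ by (ii). The label $\Delta_e$ consists of the carries $\beta_0=0$ and $\beta_{b+1}=\lfloor(y_b+\beta_b)/2\rfloor$ for $b\le m-2$, with all other entries zero. After carrying, digits $0,\dots,m-2$ are 0 or 1, so digit $m-1$ is nonnegative too. Together with (i), this gives

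$$\Lambda_k(\Delta_z,\Delta_{z'},\Delta_e)\ge(1,0,\dots,0)\quad\text{componentwise.}\tag{7}$$

All these labels have entries in $[-7,7]$.

We now define the MDP. Write $[q]=\{1,\dots,q\}$.

- The *main states* are the triples $(z,i,k)$ with $i\in[q]$ and $1\le k\le d$. The initial state is $(0,1,1)$.
- At $(z,i,k)$ there is a *main action* for each $(j,l)\in[q]^2$. It leads to private intermediate states $(b,\tau)$, with $0\le b\le m$ and $-h<\tau\le h$. The probability of $(b,\tau)$ is the weight of digit $b$ divided by $2hW$.
- Each of these intermediate states has a single action, which leads to $(z',j,k')$ with probability $p_{k'}$.

Since $h\le14\log^4\rho$ and $\rho\ge2^{72}$, the size is $2^ddq^3\cdot2h(m+1)(d+1)\le\rho^{30}$. Also $80h\le\rho$.

We specify rewards by giving each main action $m+1$ digits in $[-h,h]$. The main action itself has reward 0. The action at $(b,\tau)$ has reward 1 if digit $b$ is at least $\tau$, and 0 otherwise. Call the weighted sum $R$ of the digits the *worth* of the main action. The following step then has mean reward $\frac12+\frac R{2hW}$.

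Let $\Phi$ and $\Psi$ be the sets of labels with entries bounded in absolute value by $7D$ and $7D+7$ respectively. Then $|\Psi|\le3|\Phi|$. A *cell* is a pair formed by a site and an index in $[q]$. We use two families of rewards.

- A *selection* $\sigma$ gives each site $\zeta$ an index $x_\zeta\in[q]$ and a label $\phi_\zeta\in\Phi$. With $e=(z,k)$, the action $(x_{z'},x_e)$ at $(z,x_z,k)$ has digits $\Lambda_k(\phi_z,\phi_{z'},\phi_e)$. All other main actions have all their digits equal to $-h$.
- A *filling* $\psi$ gives each cell a label in $\Psi$. The action $(j,l)$ at $(z,i,k)$ has digits $\Lambda_k(\psi_{z,i},\psi_{z',j},\psi_{e,l})-(1,0,\dots,0)$.

In both cases the digits lie in $[-h,h]$.

**Proposition 6** *If $H\ge H_0$, the optimal value for any selection exceeds the optimal value for any filling by more than $2H/H_0$.*

**Proof.** Put $F=h2^m$. This bounds all worths and all values of $f$ on $\Psi$ in absolute value, and $H_0\ge40F$. The value of a policy is a constant plus

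$$\frac\gamma{2hW}\sum_{t\ge0}\gamma^{2t}\,\mathbb E R_t,$$

where $R_t$ is the worth of its $t$-th main action. For any sequence with $|f_t|\le F$, we have $|\sum_t\gamma^{2t}(f_t-f_{t+1})|\le2F$.

For a filling, (6) shows that each worth is the expected decrease of the potential $f(\psi_{z,i},k)$, minus 1. Under every policy the sum is therefore at most $2F-H/2$.

For a selection, one main action leads to the selected copies. From then on, the selected actions have worth equal to the expected decrease of $f(\phi_z,k)$. The sum is then at least $-3F$.

The values thus differ by at least $(H/2-5F)/(4F)\ge H/(16F)>2H/H_0$. ■

### Two facts about random inputs

Selections and fillings are given the uniform distribution. Let $I$ be a set of sites. A nonempty set $X$ of selections is *$I$-spread* if its members agree on $I$, and a uniform member takes any prescribed values on any $j$ sites outside $I$ with probability at most $(\rho/(q|\Phi|))^j$.

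**Proposition 7** *Every set of selections of probability at least $\rho^{-w}$ has an $I$-spread subset with $|I|\le w$.*

**Proof.** Choose a maximal $I$ on which some values are taken by a fraction at least $(\rho/(q|\Phi|))^{|I|}$ of the set. The empty set qualifies, so such an $I$ exists. By maximality, the members taking these values form an $I$-spread set. The probability of the original set is at most $\rho^{-|I|}$, so $|I|\le w$. ■

A *pattern* assigns labels in $\Psi$ to at most $2w$ cells. We regard it as a set of pairs (cell, label). A filling *realizes* a pattern if it extends it.

**Proposition 8** *Let $\pi$ be a random pattern such that $\Pr(J\subseteq\pi)\le(4w\rho|\Psi|)^{-|J|}$ for every set $J$ of pairs. A uniform filling realizes no possible value of $\pi$ with probability at most $e^{-\rho/2}$.*

**Proof.** Colour the cells independently and uniformly with $\rho$ colours. For a colour $c$, put

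$$U_c=\mathbb E_\pi\Big((\rho|\Psi|)^{|\pi|}\,[\pi\text{ is realized and all its cells have colour }c]\Big).$$

Over the colouring and the filling, $\mathbb EU_c=1$. With $\pi'$ an independent copy of $\pi$,

$$\mathbb EU_c^2\le\mathbb E(\rho|\Psi|)^{|\pi\cap\pi'|}\le\mathbb E_\pi\sum_{J\subseteq\pi}(4w)^{-|J|}\le\Big(1+\frac1{4w}\Big)^{2w}\le2.$$

Hence $\Pr(U_c>0)\ge1/2$. Fix a colouring for which these probabilities sum to at least $\rho/2$. The events $U_c>0$ now depend on disjoint sets of cells, so they are independent. They all fail with probability at most $e^{-\rho/2}$. ■

### Descending through the program

**Proof of Theorem 2.** Suppose that a monotone program of length $Z\le\rho^w/2$ has the stated accuracy. Write $g(\sigma)$ and $g(\psi)$ for the results of instruction $g$. By Proposition 6, the output on every selection exceeds the output on every filling.

*Step 1: discarding inputs.* We process the instructions in order and discard some selections and fillings at each. Let $\mathcal X_g$ and $\mathcal Y_g$ be those remaining just before $g$ is processed.

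Keep $\sigma\in\mathcal X_g$ if there are a set $I$ with $|I|\le w$ and an $I$-spread set $X\subseteq\mathcal X_g$ whose members $\sigma'$ agree with $\sigma$ on $I$ and satisfy $g(\sigma')\ge g(\sigma)$. Fix one such choice, written $I_g(\sigma)$ and $X_g(\sigma)$.

The selections discarded at $g$ have probability less than $\rho^{-w}$. Otherwise Proposition 7 would give a spread subset of them, and a member of that subset minimizing $g$ would have been kept.

Keep $\psi\in\mathcal Y_g$ if, for every set $C$ of at most $w$ cells, the set

$$Y_g(\psi,C)=\{\psi'\in\mathcal Y_g:\ \psi'=\psi\text{ on }C,\ \ g(\psi')\le g(\psi)\}$$

has probability greater than $e^{-\rho/2}$, conditionally on the labels of $C$.

Fix $C$ and its labels. The fillings that fail this test all lie in $Y_g(\psi,C)$, where $\psi$ maximizes $g$ among them. Their conditional probability is therefore at most $e^{-\rho/2}$. There are at most $\rho^{11}$ cells, so at most $\rho^{12w}$ sets $C$. The fillings discarded at $g$ have probability at most $\rho^{12w}e^{-\rho/2}\le\rho^{-w}$.

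At least half of the selections and half of the fillings survive all the instructions.

*Step 2: extending a position.* We play the game of Proposition 5. A set $I$ of sites is *held* if the pebbles are exactly its vertices and the ends of its arcs. Its sites then have labels $\Delta_\zeta$. A pair $(\sigma,\psi)$ *fits* on $I$ if

$$\psi_{\zeta,x_\zeta}=\phi_\zeta+\Delta_\zeta\qquad\text{for all }\zeta\in I.$$

Suppose that $I$ is held, $|I|\le w$, and $X$ is $I$-spread. Suppose that all pairs in $X\times Y$ fit on $I$, and that $Y$ has probability greater than $e^{-\rho/2}$ conditionally on the labels of the selected cells of $I$. For each $\sigma'\in X$, let $I'(\sigma')$ be any set of at most $2w$ sites outside $I$.

We claim that there is a pair $(\sigma',\psi')\in X\times Y$ that fits on $I\cup I'(\sigma')$, once the additional pebbles are placed in a fixed order.

For each $\sigma'$, these placements would determine labels $\Delta_\zeta$ on $I'(\sigma')$. Let $\pi(\sigma')$ be the pattern that gives the label $\phi'_\zeta+\Delta_\zeta\in\Psi$ to the cell $(\zeta,x'_\zeta)$, for each $\zeta\in I'(\sigma')$. By (iii), each site has at most $2^{6d}\le\rho^6$ possible labels $\Delta_\zeta$ as $\sigma'$ varies. For $\sigma'$ uniform in $X$, spreadness gives

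$$\Pr(J\subseteq\pi(\sigma'))\le\Big(\frac{\rho^7}{q|\Phi|}\Big)^{|J|}\le(4w\rho|\Psi|)^{-|J|}.$$

The patterns use none of the conditioned cells. By Proposition 8, some $\psi'\in Y$ realizes one of them. This proves the claim.

*Step 3: the descent.* We maintain an instruction $g$ and a pair $(\sigma,\psi)$, both kept at $g$, such that:

- $g(\sigma)>g(\psi)$;
- the set $I=I_g(\sigma)$ is held, and $(\sigma,\psi)$ fits on it.

The final survivors among the selections form an $\emptyset$-spread set, since they have probability at least $1/2$. Step 2, applied to the final survivors with $I=\emptyset$, establishes the invariant at the output instruction.

Given the invariant at $g$, take $X=X_g(\sigma)$ and $Y=Y_g(\psi,C)$, where $C$ is the set of selected cells of $I$. The hypotheses of Step 2 hold, and every pair in $X\times Y$ satisfies $g(\sigma')>g(\psi')$.

Suppose that $g$ is an operation, with arguments $g_1,g_2$. Apply Step 2 with

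$$I'(\sigma')=\big(I_{g_1}(\sigma')\cup I_{g_2}(\sigma')\big)\setminus I.$$

These sets are defined because members of $X$ and $Y$ were kept at all earlier instructions. Since $g$ is nondecreasing and the scales are totally ordered, the resulting pair has $g_i(\sigma')>g_i(\psi')$ for some $i$. Remove pebbles so that $I_{g_i}(\sigma')$ is held. The invariant now holds at the earlier instruction $g_i$.

The descent must end at an input. It cannot end at a constant or at the zero reward of a main action. So $g$ is a reward attached to a digit of some main action at a state $(z,i,k)$. Apply Step 2 once more, adding those of the sites $z$, $z'$ and $(z,k)$ that are not in $I$. This is allowed since $3\le2w$.

If $\sigma'$ does not select this main action, then $g(\sigma')=0$. If it does, then linearity of $\Lambda_k$ and (7) show that each digit under $\psi'$ is at least the corresponding digit under $\sigma'$. In both cases $g(\sigma')\le g(\psi')$, a contradiction.

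Finally, the rules of the game were respected. At most $3w$ sites were in use at once, hence at most $6w$ pebbles. There were at most $4w(Z+1)\le K/2$ placements. ■

## 5 Consequences

• *The cost of dynamic programming.* Take $\rho=2^d$, with $d$ the largest multiple of 36 such that $2^{30d}\le N$. Then $H_0\le2^{\log^3N}$. Suppose that $2^{\log^3N}\le H\le2^N$ and that the allowed error is 1. By Theorems 1 and 2, the worst-case length over MDPs of size at most $N$ is $N^{\Theta(\log N)}$, for algebraic and for monotone programs alike.

• *Shorter horizons.* If $H=N^{\omega(1)}$, take $\rho$ close to $N^{1/30}$ and let $d$ grow slowly enough that $H_0\le H$. The lower bound is then superpolynomial. If $H$ is polynomial, the Jacobi algorithm has polynomial length. Thus, in the worst case and for error 1, the Jacobi algorithm is polynomial exactly when some monotone program is.

• *Finite-horizon models.* An algebraic program is backward induction in an acyclic MDP. To see this, let the program have length $Z$ and multipliers at most $Q\ge2$, and represent its $i$-th result $g_i$ by a state of value $Q^{Z-i}g_i$. Maxima become choices. Sums and multiplications become chance moves, with the remaining probability going to a terminal state of value 0.

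By Theorem 1, every discounted MDP is therefore simulated within $\varepsilon$ by a finite-horizon MDP of size $(N\log(H/\varepsilon))^{O(\log N)}$. Its transitions do not depend on $r$, and each of its rewards is a constant or a fixed positive multiple of one $r_a$.

• *Other algebraic structures.* Consider a finite-horizon AMDP with a totally ordered reward scale that satisfies conditions $(C_1)$ and $(C_2)$ of [Perny *et al.*, 2005]. These conditions and the semiring axioms make all its operations on rewards nondecreasing. Suppose that its transitions are fixed, that each of its rewards is a nondecreasing function of one $r_a$, and that its value is read through a nondecreasing map. Its backward induction is then a monotone program. So no such AMDP of polynomial size and horizon, whether possibilistic, lexicographic or other, can approximate the MDPs of Theorem 2 with $\rho=2^d$ to the accuracy stated there.

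• *Monotone circuits and networks.* The proof of Theorem 2 uses only that selections receive larger outputs than fillings. With $\rho=2^d$ and $H=H_0$, comparing $V(s_0)$ with a suitable threshold is therefore a monotone Boolean function, computable in polynomial time, that needs monotone circuits of size $N^{\Omega(\log N)}$. The same bound applies to the number of connections of a network with nonnegative weights, nondecreasing activations and max or min pooling that computes this function.

## 6 Conclusion

The efficiency of algebraic backward induction does not carry over to the infinite horizon, even for standard probabilistic MDPs, but the loss is only quasi-polynomial. The two bounds have a common cause. A logarithmic number of remembered states suffices to erase nested loops, and some chains cannot be solved quickly with fewer.

The lower bound does not cover methods that subtract or branch on the rewards, such as linear programming and policy iteration. It requires relative error $2^{-O(\log^3N)}$ to reach its full strength, and we do not know whether constant relative error admits monotone programs of polynomial length. The exact growth rate for horizons between polynomial and $2^{\log^3N}$ also remains open.
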